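# Optima-Preserving Elimination at Its Limit: *Tight Bounds for Gain Ratio and Normalized Distance*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal multisplitting of a numerical value range by a left-to-right search that discards partitions of prefixes of the data. For a cumulative evaluation function one partition per prefix and arity is enough, and Elomaa and Rousu showed how to discard many of those as well. Their technique leaves out two common functions, Gain Ratio and Normalized Distance. We determine how far prefix elimination can go for these two.

For every fixed $k\ge2$, the number of $k$-partitions of a prefix with $G$ bins that must be retained is $\Theta(G^{\lceil\log_2k\rceil})$ in the worst case. The upper bound holds for any number of classes, and the lower bound needs only two.

When the arity may grow, the worst case over samples of $n$ examples is $n^{\Theta(\log n)}$, again with two classes. The lower bound persists if the search is told all bin sizes, the class totals, and the optimal value to within $n^{-\Omega(\log n)}$.

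The bounds concern exact optima and explicit lists of prefix partitions, and the constructions use tied attribute values. They do not bound the running time of algorithms that may revisit the data.

**Keywords:** numerical attributes, optimal partitions, gain ratio, pruning, lower bounds

## 1. Introduction

Classification learners often have to divide a numerical range into intervals so that an evaluation function is optimized. There are exponentially many partitions, and exact algorithms cope with them by discarding candidates that cannot lead to an optimum.

Some candidates can be discarded before the search. Fayyad and Irani (1992) reduced the cut points to boundary points, and Elomaa and Rousu (2004) reduced them further to segment borders for six common evaluation functions. Elomaa and Rousu (2003) examined the limits of such preprocessing.

Far more candidates are discarded during the search. If the function is *cumulative*, that is, a sum of interval scores, then dynamic programming retains a single $k$-partition for each prefix of the sorted data (Fulton et al., 1995; Elomaa and Rousu, 1999). Elomaa and Rousu (2004) used Jensen's inequality to eliminate many of these survivors. Related and stronger rules have since been developed for change point detection (Killick et al., 2012; Maidstone et al., 2017). They too assume a sum of interval scores.

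Two of the six functions are not cumulative: the *Gain Ratio*, *GR* (Quinlan, 1986), and the *Normalized Distance*, *ND* (López de Màntaras, 1991). They admit the same preprocessing as the other four, so it is natural to hope that a short list of partitions per prefix would also suffice for them. We show that it does not. For either function we prove the following.

1. For a prefix with $G$ bins, a list of $kG^{\lceil\log_2k\rceil}$ partitions of arity $k$ always preserves an optimum (Theorem 1).
2. If $G\ge k^2$, then some two-class prefix requires $(G/k^2)^{\lceil\log_2k\rceil}$ partitions, even when only one bin remains to be read (Theorem 2).
3. For infinitely many $n$ and a suitable arity, two-class samples of $n$ examples require $n^{\Omega(\log n)}$ partitions of a single prefix (Theorem 3).

We know of no earlier nontrivial lower bound for this question. The closest work concerns shortest paths whose edge weights depend linearly on a parameter. In a graph with $v$ vertices, the shortest path changes at most $v^{O(\log v)}$ times (Gusfield, 1980). It can change $v^{\Omega(\log v)}$ times (Carstensen, 1983; Mulmuley and Shah, 2001), even in planar graphs (Gajjar and Radhakrishnan, 2019). Our upper bound is Gusfield's argument combined with the linearization of ratios due to Dinkelbach (1967).

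The lower bounds for graphs do not carry over, because they choose the edges and their weights freely. In multisplitting every interval is available, and all interval scores are entropies determined by the same $2G$ class counts. Those constructions also use weights of more than logarithmically many bits, whereas a class count has only $O(\log n)$. Overcoming these two restrictions is the main contribution of this paper.

Section 2 defines prefix elimination and gives the upper bound. Section 3 proves the lower bound in terms of bins, and Section 4 proves it in terms of examples. Section 5 concludes.

## 2. Prefix partitions under non-cumulative functions

A sample is a sequence of *bins*, each holding the examples that share one attribute value. A partition cuts the sequence at some bin borders, and its *arity* is the number of resulting intervals. We optimize over partitions whose arity is at least two and at most a given *arity bound*, which may be infinite. Logarithms are natural unless a base is shown.

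Adjacent bins with equal relative class distributions may first be merged into *segments*. If the search is restricted to segment borders, our upper bound applies with segments in place of bins. Our lower bounds produce unique optima, so no optima-preserving preprocessing can weaken them.

### 2.1. Gain ratio and normalized distance

Let $P$ partition a sample $S$ into intervals $S_i$, and let $H$ denote class entropy. The information gain and the split information of $P$ are

$$IG=H(S)-\sum_i\frac{|S_i|}{|S|}H(S_i),\qquad \kappa=-\sum_i\frac{|S_i|}{|S|}\log\frac{|S_i|}{|S|}.$$

One maximizes $GR=IG/\kappa$ or minimizes $ND=1-IG/(\kappa+H(S)-IG)$. We treat both through

$$R=\frac{IG}{\kappa+\gamma H(S)}\in[0,1],\qquad\gamma\in\{0,1\}.$$

For $\gamma=0$ this is *GR*. For $\gamma=1$ we have $R\le1/2$ and $ND=1-R/(1-R)$. In either case the task is to maximize $R$.

Write $\psi(x)=x\log x$. For an interval $I$ put $A(I)=|I|H(I)$ and $B(I)=-\psi(|I|)$. Extend $A$ and $B$ to partitions by summing over the intervals, and let $C_\theta=A+\theta B$. Then

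$$R(P)=\frac{A(S)-A(P)}{B(P)-B(S)+\gamma A(S)}.\tag{1}$$

We call the numerator and the denominator in (1) $\mathrm{num}(P)$ and $\mathrm{den}(P)$. The latter is positive.

**Lemma 1.** *If $P$ and $P'$ partition the same sample and $\theta=R(P)$, then*

$$R(P')-R(P)=\frac{C_\theta(P)-C_\theta(P')}{\mathrm{den}(P')}.$$

**Proof:** The quantity $\mathrm{num}(P')-\theta\,\mathrm{den}(P')$ equals $-C_\theta(P')$ plus a term independent of $P'$, and it vanishes for $P'=P$. □

### 2.2. Indispensable partitions

An *extension* of $S$ is a non-empty sample $T$ whose attribute values exceed those of $S$. We write $ST$ for the combined sample.

*Definition 1.* A family of $k$-partitions of $S$ is *sufficient* if the following holds for every extension $T$ and every arity bound. Whenever $P\uplus Q$ is optimal for $ST$ and $P$ is a $k$-partition of $S$, the family contains some $P'$ for which $P'\uplus Q$ is optimal.

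A partition $P$ of $S$ is *indispensable* if, for some extension and arity bound, the optimal partition of $ST$ is unique and begins with the intervals of $P$.

A search that discards partitions of $S$ before reading $T$, and never loses the optimum, has to retain all indispensable ones. This is true whatever test it uses and however much time it spends.

**Theorem 1.** *Every sample with $G$ bins and any number of classes has a family of at most $kG^{\lceil\log_2k\rceil}$ $k$-partitions that is sufficient for both GR and ND.*

**Proof:** The minimum of $C_\theta$ over the $k$-partitions of $S$ is a concave, piecewise linear function of $\theta$. Retain one minimizer for each piece. Suppose that $P\uplus Q$ is optimal with value $\theta$. Some retained $P'$ has $C_\theta(P')\le C_\theta(P)$, so $P'\uplus Q$ is optimal by Lemma 1.

Let $p(k)$ be the largest number of pieces for samples with at most $G$ bins. Clearly $p(1)=1$. If the cut after interval $\lfloor k/2\rfloor$ is fixed, the two sides are minimized independently. The result is the minimum of at most $p(\lfloor k/2\rfloor)+p(\lceil k/2\rceil)$ linear functions. The cut has at most $G$ positions, whence

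$$p(k)\le G\bigl(p(\lfloor k/2\rfloor)+p(\lceil k/2\rceil)\bigr).$$

Since $\lceil\log_2\lceil k/2\rceil\rceil=\lceil\log_2k\rceil-1$ for $k\ge2$, the bound follows by induction. □

## 3. Two classes force the largest possible exponent

We first build samples in which each optimal cut is confined to its own small window. We then shape the windows so that choosing the cuts amounts to minimizing a prescribed function. From now on $\gamma$ is fixed.

### 3.1. Proof setting

Give each example weight $1/N$, which does not change $R$. A two-class sample is then a path from the origin through the vectors of cumulative class weights at its bin borders. Conversely, every coordinatewise increasing path in $(\mathbb Z/N)^2$ from the origin describes a sample. We allow real points during the constructions and round them down to this lattice afterwards. An interval with class weights $(p,q)$ has

$$A=\psi(p+q)-\psi(p)-\psi(q),\qquad B=-\psi(p+q).$$

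Let $\mathbf e=(\frac12,\frac12)$, $\mathbf f=(1,-1)$, $\sigma_t=(-1)^{t+1}$, and $\mathbf v_t=\mathbf e+\sigma_t\mathbf f/4$. The *skeleton* of length $K\ge3$ has the bins $\mathbf v_1,\dots,\mathbf v_K$, which alternate between $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Let $\theta_0$ be the value of $R$ on its partition into single bins.

Write the entropy of $j$ consecutive skeleton bins as $\log2-\varphi_j$, and let $D=\varphi_1=0.1308\ldots$ For even $j$ we have $\varphi_j=0$. For odd $j$ we have $\varphi_j\le D/j^2$. Indeed, $\log 2$ minus the entropy of $(\frac{1+z}2,\frac{1-z}2)$ is a power series in $z^2$ with non-negative coefficients and no constant term, and here $z=1/(2j)$. From $\theta_0=(D-\varphi_K)/(\log K+\gamma(\log2-\varphi_K))$ we obtain

$$\frac1{9\log 2K}\le\theta_0\le\frac D{\log K+\gamma\log2}.\tag{2}$$

A sample is *$\delta$-near* the skeleton if its path consists of the origin, $K-1$ non-empty groups of points called *windows*, and an end point, located as follows. Window $t$ lies within distance $\delta$ of $\mathbf v_1+\dots+\mathbf v_t$, and the end point lies within $\delta$ of $\mathbf v_1+\dots+\mathbf v_K$. A partition is *regular* if it has exactly one cut in each window.

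**Lemma 2.** *There is an absolute constant $c_1$ with the following property. If a sample is $\delta$-near the skeleton, $\delta\le K^{-c_1}$, and the arity bound is at least $K$, then every optimal partition is regular. Moreover, every regular partition has value $\theta_0+O(K^2\delta)$.*

**Proof:** Consider first the skeleton itself. Merging $j$ consecutive bins, $2\le j<K$, raises $C_{\theta_0}$ by $j(D-\varphi_j-\theta_0\log j)$. By (2), $\theta_0\le D/\log(j+1)$, and so

$$D-\varphi_j-\theta_0\log j\ \ge\ \frac D{(j+1)\log(j+1)}-\varphi_j\ \ge\ \frac D{2j^2}.$$

The last step is immediate for $j=2$. For $j\ge3$ it follows from $(j+1)\log(j+1)\le\frac23j^2$. Denominators on the skeleton lie between $\log K$ and $K\log2K$. By Lemma 1, every partition $\bar P$ of the skeleton with arity between $2$ and $K-1$ therefore satisfies

$$R(\bar P)\le\theta_0-\frac D{2K^2\log2K}.\tag{3}$$

Now let $P$ partition the sample, and let $\bar P$ cut the skeleton at the indices of the windows used by $P$. Call an interval of $P$ *short* if both of its ends are in one window. Short intervals have $A\ge0$ and $B\ge0$. The other intervals are within $2\delta$ of those of $\bar P$, where the gradients of $A$ and $B$ are $O(\log K)$. Thus $\mathrm{num}(P)\le\mathrm{num}(\bar P)+O(K^2\delta)$ and $\mathrm{den}(P)\ge\mathrm{den}(\bar P)-O(K^2\delta)$, which gives $R(P)\le R(\bar P)+O(K^2\delta)$.

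A regular partition has no short intervals, so the estimates hold in both directions and its value is $\theta_0+O(K^2\delta)$. For large $c_1$, it follows from (2) and (3) that an optimal $P$ uses every window and has value $\theta\ge1/(10\log2K)$.

Suppose that this $P$ has two cuts in some window. The first two bound a short interval of weight $\omega=O(\delta)$. Merge it with the preceding interval, which is within $2\delta$ of a skeleton bin. The $C_\theta$-score of the preceding interval changes by $O(\omega)$, while a term of at least $\theta\omega\log(1/\omega)$ disappears. For large $c_1$ this lowers $C_\theta$, which by Lemma 1 contradicts optimality. □

Lemmas 1 and 2 give the criterion used in both lower bounds:

> (∗) Under the assumptions of Lemma 2, a regular partition $P$ is the unique optimum if it is the unique minimizer of $C_{R(P)}$ among the regular partitions.

### 3.2. Encoding a chain function in the data

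Let $M\ge K$ be an integer. For $1\le t<K$ let $a_t\in[-M,M]$, and let $V_t$ be a continuous function on a subinterval of $[-M,M]$ with $|V_t|\le M$. We encode the *chain function*

$$\Phi(x)=\sum_{t=1}^{K-1}V_t(x_t)+\sum_{t=1}^{K-2}x_tx_{t+1}.$$

We write $O^*(Y)$ for a quantity bounded in absolute value by $M^cY$, where $c$ is an absolute constant. Set $\varepsilon=M^{-c_2}$. The integer $c_2\ge2$ is an absolute constant, chosen last and large compared with $c_1$ and with all exponents hidden in $O^*$. Those exponents do not depend on $c_2$.

Let $\beta=\frac13+\theta_0$, $s_1=1$, $s_{t+1}=s_t\exp(\beta\varepsilon a_t)$, and $\mathbf o_t=\sum_{u\le t}s_u\mathbf v_u$. The points of window $t$ will be taken from the curve

$$\mathbf p_t(x)=\mathbf o_t+\varepsilon^2x\,\mathbf e-\frac{\sigma_t\beta}{2\log3}\Bigl(\varepsilon^4\bigl(V_t(x)+x^2\bigr)-\theta_0\varepsilon^3a_tx\Bigr)\mathbf f .$$

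Two points whose arguments differ by at least $1/M$ differ by at least $\varepsilon^2/M$ along $\mathbf e$ and by only $O^*(\varepsilon^3)$ along $\mathbf f$. They are therefore ordered in both coordinates, and they remain so after displacements of size $O^*(\varepsilon^3)$. Such windows, with the end point $\mathbf o_K$, form an increasing path that is $O^*(\varepsilon)$-near the skeleton.

**Lemma 3.** *The partition that cuts at $\mathbf p_1(x_1),\dots,\mathbf p_{K-1}(x_{K-1})$ and ends at $\mathbf o_K$ satisfies*

$$B=B^\circ+\beta\varepsilon^3\sum_ta_tx_t+O^*(\varepsilon^4),\qquad C_{\theta_0}=C^\circ+\beta\varepsilon^4\Phi(x)+O^*(\varepsilon^5),$$

*where $B^\circ$ and $C^\circ$ do not depend on $x$. Displacing each point by at most $\rho\le1/100$ changes $A$ and $B$ by $O^*(\rho)$.*

**Proof:** The derivatives of $A$ and $B$ up to order three are bounded near the vectors $\mathbf v_t$. This proves the last claim and justifies a Taylor expansion around the points $\mathbf o_t$.

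At $s_t\mathbf v_t$, the derivative of $A$ along $\mathbf e$ is independent of $t$, and its derivative along $\mathbf f$ is $-\sigma_t\log3$. The corresponding derivatives of $B$ are $-1-\log s_t$ and $0$. Moving cut $t$ by $\xi\mathbf e+\upsilon\mathbf f$ adds this vector to interval $t$ and subtracts it from interval $t+1$. To first order, it changes $A$ by $-2\sigma_t\upsilon\log3$ and $B$ by $\beta\varepsilon a_t\xi$. This gives the formula for $B$. The total first-order change of $C_{\theta_0}$ is

$$\beta\varepsilon^4\sum_t\bigl(V_t(x_t)+x_t^2\bigr).$$

The second derivatives of $A$ and $B$ along $\mathbf e$ are $-1/(3s_t)$ and $-1/s_t$, where $s_t=1+O^*(\varepsilon)$. Second-order terms involving $\mathbf f$, and the third-order remainder, are $O^*(\varepsilon^5)$. With $x_0=x_K=0$, what remains up to $O^*(\varepsilon^5)$ is

$$-\frac\beta2\varepsilon^4\sum_{t=1}^K(x_t-x_{t-1})^2=\beta\varepsilon^4\Bigl(\sum_tx_tx_{t+1}-\sum_tx_t^2\Bigr).$$

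Adding the two displays proves the claim. □

### 3.3. A chain with many minimizers

We need a chain whose minimizer changes often as a parameter varies. The idea of letting integer steps with quadratic costs read successive digits of the parameter comes from the constructions of Carstensen (1983) and Mulmuley and Shah (2001), as presented by Gajjar and Radhakrishnan (2019). Their recursion triples the number of layers for each digit. The variant below doubles it and has the form that Lemma 3 requires.

Let $k,w\ge2$, $d=\lceil\log_2k\rceil$, and $b=8kw$. For $t\ge1$ let $\nu(t)$ be the exponent of $2$ in $t$, and put

$$\alpha_t=b^{-\nu(t)},\qquad\alpha_0=0,\qquad\eta_t=\alpha_t\bigl(\alpha_{t+2^{\nu(t)}}-\alpha_{t-2^{\nu(t)}}\bigr).$$

Both $t\pm2^{\nu(t)}$ are multiples of $2^{\nu(t)+1}$, so $|\eta_t|\le\alpha_t^2/b$. For $x=(x_1,\dots,x_{k-1})$ set $x_k=0$ and $r_t=x_t-x_{t+1}$, and define

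$$E_\mu(x)=\sum_{t=1}^{k-1}\bigl(\alpha_t^2r_t^2+2\eta_tr_tx_{t+1}-2\mu\alpha_tr_t\bigr).$$

Call $\mu$ a *target* if $\mu=\sum_{i=0}^{d-1}m_ib^{-i}$ with digits $m_i\in\{0,\dots,w-1\}$. Let $x^\mu$ be the vector with $r_t=m_{\nu(t)}$ for all $t$. There are $w^d$ targets, all in $[0,2w]$. Their vectors are distinct, because $\nu(t)$ takes every value $0,\dots,d-1$ for $1\le t<k$.

**Lemma 4.** *For every target $\mu$ and every integer vector $x\ne x^\mu$ in $[0,kw]^{k-1}$,*

$$E_\mu(x)\ge E_\mu(x^\mu)+b^{-2d}.$$

**Proof:** Let $\rho_t=r_t-m_{\nu(t)}$. The middle terms of $E_\mu$ sum to $2\sum_{u<t}\eta_ur_ur_t$, and $r_ur_t-m_{\nu(u)}m_{\nu(t)}=\rho_ur_t+m_{\nu(u)}\rho_t$. Hence

$$E_\mu(x)-E_\mu(x^\mu)=\sum_t\bigl(\alpha_t^2\rho_t^2+2\rho_tg_t\bigr),$$

where

$$g_t=\alpha_t^2m_{\nu(t)}-\mu\alpha_t+\sum_im_ih_i(t)+\eta_tx_{t+1},\qquad h_i(t)=\sum_{u<t,\ \nu(u)=i}\eta_u .$$

The sum $h_i(t)$ telescopes to $b^{-i}\alpha_{t'}$, where $t'$ is a multiple of $2^{i+1}$, possibly zero. Thus $0\le h_i(t)\le b^{-2i-1}$. If $i<\nu(t)$, then $t'=t$. With $j=\nu(t)$, the contribution of the digits $m_0,\dots,m_j$ to $\mu\alpha_t$ therefore cancels, leaving

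$$g_t=-\alpha_t\sum_{i>j}m_ib^{-i}+\sum_{i\ge j}m_ih_i(t)+\eta_tx_{t+1}.$$

The first two terms have opposite signs, and each has absolute value at most $2w\alpha_t^2/b$. The third has absolute value at most $kw\alpha_t^2/b$. So $|g_t|\le\alpha_t^2/4$. The $\rho_t$ are integers and not all zero, so the difference is at least $\frac12\sum_t\alpha_t^2\rho_t^2\ge b^{-2d}$. □

### 3.4. The lower bound

**Theorem 2.** *Let the evaluation function be GR or ND, let $k\ge2$, and let $G\ge k^2$. There is a two-class sample with at most $G$ bins that has at least $(G/k^2)^{\lceil\log_2k\rceil}$ indispensable $k$-partitions. The witnessing extensions are single bins that differ only in the count of one class. They work for every arity bound of at least $k+1$.*

**Proof:** Take $w=\lfloor2G/k^2\rfloor\ge\max\{2,G/k^2\}$ and $K=k+1$. Let $x_t$ range over $\{0,\dots,(k-t)(w-1)\}$, which covers every $x^\mu$.

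The only products of distinct variables in $E_\mu$ are $x_tx_{t+1}$, with coefficients $J_t=-2(\alpha_t^2-\eta_t)\ne0$. Substitute $y_t=\lambda_tx_t$, where $\lambda_1=1$ and $\lambda_t\lambda_{t+1}=J_t$. Put $y_k=0$, $V_k=0$, and $a_k=0$. Then

$$E_\mu(x)=\Phi(y)+\mu\sum_ta_ty_t$$

for suitable $V_t$ and $a_t$ that do not depend on $\mu$. Choose $M\ge b^{2d}$ so large that the conditions of Section 3.2 hold and all $|\lambda_t|\ge1/M$. Let $N=\varepsilon^{-5}$.

Window $t<k$ consists of the rounded points $\mathbf p_t(\lambda_tx_t)$. Window $k$ is the single rounded point $\mathbf o_k$, at which $S$ ends. The number of bins of $S$ is

$$\binom k2(w-1)+k\le\frac{k^2w}2\le G.$$

The extension is one bin. It runs to the rounded point $\mathbf o_K$, after which we add weight $u$, $|u|\le\sqrt\varepsilon$, to its majority class. All these samples satisfy the assumptions of Lemma 2. Let $P^\mu$ be the regular partition that corresponds to $x^\mu$.

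We show that $u$ can steer the value of $P^\mu$. On the skeleton, the class in question has overall proportion $q\in[\frac12,\frac7{12}]$, and the derivatives with respect to $u$ are

$$\mathrm{num}'=\log\frac1q-\log\frac43\ge\log\frac97,\qquad\mathrm{den}'=\log K+\gamma\log\frac1q\le\log K+\gamma\log2.$$

By (2), $\mathrm{num}'-\theta_0\,\mathrm{den}'\ge\log\frac97-D>0.12$. For $P^\mu$ the quantity $\mathrm{num}'-R\,\mathrm{den}'$ differs from this by $O^*(\sqrt\varepsilon)$. Thus $R(P^\mu)$ increases with $u$ at a rate between $\Omega(1/(K\log K))$ and $O^*(1)$. At $u=0$ it equals $\theta_0+O^*(\varepsilon)$. Hence some multiple $u$ of $1/N$ in the permitted range gives

$$\theta:=R(P^\mu)=\theta_0+\varepsilon\mu+O^*(\varepsilon^5).$$

The last bin contributes equally to all regular partitions. By Lemma 3, the regular partition that corresponds to $x$ therefore has

$$C_\theta=\text{const}+\beta\varepsilon^4E_\mu(x)+O^*(\varepsilon^5).$$

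The gap in Lemma 4 is at least $1/M$, so $P^\mu$ is the unique minimizer. By (∗) it is the unique optimum. The $w^d$ targets thus give distinct indispensable $k$-partitions of $S$. □

For fixed $k$, Theorems 1 and 2 agree up to a constant factor. The worst case is linear in $G$ for $k=2$, quadratic for $k=3,4$, cubic for $k=5,\dots,8$, and so on.

## 4. The retained partitions can far outnumber the examples

The bins in Theorem 2 are very large. Each indispensable partition has its own value of one class count, so the samples contain more examples than the number of partitions obtained. This leaves open whether a list of size polynomial in $n$ always suffices.

The obstacle is precision. Lemma 4 relies on superpolynomially small differences, while rounding causes errors of order $1/N$. We remove these errors by replacing each choice of a cut with a long sequence of choices, along which corrections can be accumulated.

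### 4.1. Walks

A *walk* of length $L$ is a sequence $z_0=0,z_1,\dots,z_L$ with steps $z_\tau-z_{\tau-1}\in\{0,1\}$.

**Lemma 5.** *For each $d\ge1$ there are $L<4^d$ and functions $U(z)=\sum_\tau U_\tau(z_\tau)$ and $\Lambda(z)=\sum_\tau\Lambda_\tau(z_\tau)$ on walks of length $L$, with $|U_\tau|,|\Lambda_\tau|\le2^{O(d)}$, that have the following property. There are $2^{d^2}$ targets $\mu\in[0,2^{d+1}]$, with distinct walks $z^\mu$, such that $U+\mu\Lambda$ is smaller at $z^\mu$ than at any other walk by at least $2^{-10d^2}$.*

**Proof:** Apply Lemma 4 with $k=w=2^d$, so that $b^{-2d}\ge2^{-10d^2}$. Let $L=(k-1)w$ and $x_t=z_{(k-t)w}$. Then $r_t$ is the sum of $w$ consecutive steps $y_1,\dots,y_w$.

In $E_\mu$ substitute $2r_tx_{t+1}=x_t^2-x_{t+1}^2-r_t^2$. The coefficient of $r_t^2$ becomes $\alpha_t^2-\eta_t\ge\alpha_t^2/2$. Now replace $r_t^2$ by $\sum_i(2i-1)y_i$. This sum equals $r_t^2$ if the ones precede the zeros, and it is larger by at least $2$ otherwise.

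The result has the form $U+\mu\Lambda$ with the stated bounds. Its minimizer is the walk that realizes $x^\mu$ with the ones first in each group of steps. The gap is still at least $b^{-2d}$. □

**Lemma 6.** *Let $F(z)=\sum_\tau F_\tau(z_{\tau-1},z_\tau)$ vary by at most $\Delta$ over all walks. Then $F(z)=\mathrm{const}+\sum_\tau\hat F_\tau(z_\tau)$ with $|\hat F_\tau|\le L\Delta$.*

**Proof:** The possible pairs $(z_{\tau-1},z_\tau)$ are $(0,0),(0,1),(1,1),(1,2),\dots$ They are the edges of a path in the bipartite graph of the values of $z_{\tau-1}$ and $z_\tau$. Solving along this path writes $F_\tau$ as a function of $z_{\tau-1}$ plus a function of $z_\tau$. Collect the terms and normalize so that $\hat F_\tau(0)=0$.

For $0\le i<\tau$ there are two walks that differ only in having $z_\tau=i$ or $z_\tau=i+1$. Hence $|\hat F_\tau(i+1)-\hat F_\tau(i)|\le\Delta$. □

### 4.2. Fine adjustment with small counts

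High-order finite differences of $\psi$ are very small but do not vanish. We use them as the digits of a correction. Splitting subset sums by parity, as we do here, is the classical device behind Prouhet's equal sums of powers.

**Lemma 7.** *Let $d$ be even and sufficiently large, and let $N$ be a power of $8$ with $2^d\le N\le2^{d^2}$. Let $g(u)=\sum_i\psi(q_i\pm u)$ have between one and four terms, with $q_i\in[\frac15,2]$. There are $p\le3^d$ initial values $u_1^\circ,\dots,u_p^\circ$ such that for every $\rho\in[0,N^{-3/4}]$ some values $u_1,\dots,u_p$ satisfy*

$$\Bigl|\sum_jg(u_j)-\sum_jg(u_j^\circ)-\rho\Bigr|\le N^{-d/2}.$$

*All $u_j^\circ$ and $u_j$ are multiples of $1/N$ in $[0,N^{-1/4}]$.*

**Proof:** Let $r$ be even, $2\le r\le d$, and let the increments $h_1,\dots,h_r$ be powers of two in $[1/N,N^{-1/3}]$. By the mean value theorem,

$$\Delta=\sum_{I\subseteq\{1,\dots,r\}}(-1)^{|I|}g\Bigl(\sum_{i\in I}h_i\Bigr)=h_1\cdots h_r\,g^{(r)}(\xi)$$

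for some $\xi\in[0,dN^{-1/3}]\subseteq[0,N^{-1/4}]$. On this range

$$g^{(r)}(u)=(r-2)!\sum_i(q_i\pm u)^{1-r}$$

is positive and varies by a factor of at most $3/2$. Also $g^{(r+2)}\ge g^{(r)}/3$ there.

Form a list $\Delta_0,\Delta_1,\dots$ as follows. For $r=2,4,\dots,d$ in turn, start with all increments equal to $N^{-1/3}$, and halve one increment at a time until all equal $1/N$. The list has at most $d^4$ members and three further properties.

- Its first member is at least $N^{-2/3}/3\ge N^{-3/4}$.
- Its last member is at most $4\cdot6^dd!\,N^{-d}\le N^{-d/2}$.
- Always $\Delta_{i+1}\ge\Delta_i/3$. For a halving this follows from the factor $3/2$. When $r$ increases, the product of the increments grows by a factor of at least $N^{2/3}$.

For each $\Delta_i$ reserve three groups of $2^{r-1}$ variables. Initialize each group to the subset sums with $|I|$ odd. Switching a group to the subset sums with $|I|$ even raises $\sum_jg(u_j)$ by $\Delta_i$.

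Now approximate $\rho$ greedily from below. When we reach $\Delta_i$ the remainder is at most $3\Delta_i$, so at most three switches bring it into $[0,\Delta_i)$. The final remainder is at most $N^{-d/2}$. The number of variables is at most $3\cdot2^{d-1}d^4\le3^d$. □

### 4.3. A construction of polynomial size

**Theorem 3.** *Let the evaluation function be GR or ND. There is a constant $c>0$ such that for infinitely many $n$ there are a two-class sample $S$, an arity $k$, and at least $n^{c\log n}$ extensions $T$ with $|ST|=n$ for which the following hold.*

1. *Under every arity bound of at least $2k$, each $ST$ has a unique optimal partition. These optima begin with pairwise different $k$-partitions of $S$.*
2. *All the extensions have the same bin sizes and the same class totals.*
3. *All the optimal values lie in an interval of length $n^{-c\log n}$.*

**Proof:** Take a large even $d$, and let $L$, $U$, and $\Lambda$ be as in Lemma 5. Put $\ell=4^d$, $k=L\ell+1$, and $K=k+\ell\le2k$. Group the $K-1$ windows into $L+1$ *stretches* of $\ell$ consecutive windows.

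*Layout.* Each window of stretch $\tau\le L$ has one point for each *label* $i\in\{0,\dots,\tau\}$. In window $t$ this point is $\mathbf p_t((-1)^ti)$. The windows of the last stretch have only the label $0$, and there $V_t=0$ and $a_t=0$. The sample $S$ ends at the first point of the last stretch. The $\ell$ points of a stretch that share a label form a *track*.

Define $\Phi$ as a sum over the pairs of adjacent windows in the first $L$ stretches. If the label increases by $y$ across a pair, the pair contributes $y^2/2$ within a stretch and $y(y-1)/2$ between two stretches. Because of the signs $(-1)^t$, this polynomial is a chain function, which we consider for $|x_t|\le L+1$. Apart from the first and last windows of each of these stretches, $V_t(x)=x^2$.

Call a regular partition *legal* if $\Phi=0$ on its labels. A legal partition follows one track in each stretch, and the labels of its first $L$ tracks form a walk. Every walk arises in this way. All other regular partitions have $\Phi\ge1/2$.

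In each of the first $L$ stretches let $a_t=1$ in the second window, $a_t=-1$ in the fourth, and $a_t=0$ elsewhere. Then $\sum_ta_tx_t=0$ on legal partitions, and $s_t=1$ except at the third and fourth indices of these stretches.

Choose a power of two $M=2^{O(d)}$ that meets the conditions of Section 3.2 and bounds all $|U_\tau|$, $|\Lambda_\tau|$, and $\mu$. Let

$$N=\varepsilon^{-24},\qquad\zeta=N^{-d/8}\le\varepsilon^6.$$

Then $2^{48d}\le N\le2^{O(d)}$, so Lemma 7 applies for large $d$. Round all points down to the lattice.

*Adjustable points.* Number the points of a track $1,\dots,\ell$. Among points $5,\dots,\ell-1$, advancing by two adds exactly $(1,1)$, and rounding preserves this. Hence points $8,10,\dots,\ell-2$ all have the same pair of adjacent intervals along the track. There are at least $2\cdot3^d$ such points. Choose two disjoint sets of them, the *$B$-sites* and the *$A$-sites* of the track.

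Consider the partitions that follow the track. Moving a $B$-site by $(u,0)$ lowers their $B$ by $g(u)-g(0)$, where $g$ is a two-term function as in Lemma 7. Moving an $A$-site by $u\mathbf f$ leaves $B$ unchanged and lowers their $A$ by $g(u)-g(0)$, where $g$ has four terms.

Move all sites to the initial values given by Lemma 7. From then on, the sites of each kind can lower the corresponding score of the track by any amount in $[0,N^{-3/4}]$, with error at most $N^{-d/2}$. They always stay within $O(\varepsilon^6)$ of their curves. We shall move only even-numbered points other than point $\ell$, so no interval of a regular partition is affected by two moved points.

*Adjusting $B$.* By Lemma 3, $B$ varies by $O^*(\varepsilon^4)$ over the legal partitions. By Lemma 6, it equals $\text{const}+\sum_\tau\hat B_\tau(z_\tau)$ on them, with $\hat B_\tau=O^*(\varepsilon^4)$. We want to change the $B$-score of track $i$ in stretch $\tau\le L$ by

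$$\zeta\Lambda_\tau(i)-\hat B_\tau(i)=O^*(\varepsilon^4).$$

Slide the second point of the track along its curve, changing its argument by $y$ with $|y|\le\sqrt\varepsilon$. The change in $B$ is continuous in $y$, and by Lemma 3 it equals $\beta\varepsilon^3y+O^*(\varepsilon^4)$. Some $y$ therefore exceeds the desired change by exactly $\frac12N^{-3/4}$. Rounding the point alters this by $O(1/N)$, and the $B$-sites remove the excess. When all tracks have been treated, the legal partitions satisfy

$$B=\text{const}+\zeta\Lambda(z)+O^*(N^{-d/2}).\tag{4}$$

The sliding changes $\Phi$ by $O^*(\sqrt\varepsilon)$. Thus, with $\Phi$ evaluated at the original integer labels, every regular partition satisfies

$$C_{\theta_0}=\text{const}+\beta\varepsilon^4\Phi+O^*(\varepsilon^{9/2}).\tag{5}$$

*Adjusting $A$.* By (5) and Lemma 6, $C_{\theta_0}=\text{const}+\sum_\tau\hat C_\tau(z_\tau)$ on the legal partitions, with $\hat C_\tau=O^*(\varepsilon^{9/2})$. We want to change the $A$-score of track $i$ in stretch $\tau\le L$ by $\zeta^2U_\tau(i)-\hat C_\tau(i)$.

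Moving the sixth point of the track along $\mathbf f$ leaves $B$ unchanged and changes $A$ at the rate $\pm2\log3+O^*(\varepsilon)$. A lattice displacement of size $O^*(\varepsilon^{9/2})$ therefore exceeds the desired change by an amount in $[0,N^{-3/4}]$. The $A$-sites remove the excess. Equations (4) and (5) remain valid, and the legal partitions now satisfy

$$C_{\theta_0}=\text{const}+\zeta^2U(z)+O^*(N^{-d/2}).\tag{6}$$

This completes $S$. Within each window the arguments still differ by at least $1/2$, and all points are within $O^*(\varepsilon^{9/2})$ of their curves. By Section 3.2 the path is increasing.

*The extensions.* Fix a target $\mu$, and let $P^\mu$ be the legal partition of the walk $z^\mu$. Its present value is $\theta_0+O^*(\varepsilon)$. Adjust the $A$-score of the single track of the last stretch in the way just described, now moving its sixth point by $O^*(\varepsilon)$.

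These moves are along $\mathbf f$ and leave the end point fixed. They therefore preserve all bin sizes, the class totals, and the denominator in (1). They change $A$ by the same amount on all regular partitions. We can thus arrange that

$$\theta:=R(P^\mu)=\theta_0+\zeta\mu+O(N^{-d/2}),\tag{7}$$

while (4)–(6) continue to hold with new constants. The sample is still $O^*(\varepsilon)$-near the skeleton.

*Optimality.* By (5) and (7), an illegal regular partition exceeds $P^\mu$ in $C_\theta$ by at least

$$\tfrac12\beta\varepsilon^4-O^*(\varepsilon^{9/2})-O^*(\zeta)>0.$$

By (4), (6), and (7), the legal partitions have

$$C_\theta=\text{const}+\zeta^2\bigl(U(z)+\mu\Lambda(z)\bigr)+O^*(N^{-d/2}).$$

By Lemma 5, every other legal partition exceeds $P^\mu$ by at least

$$N^{-d/4}\bigl(2^{-10d^2}-O^*(N^{-d/4})\bigr).$$

This is positive for large $d$, because $N^{-d/4}\le2^{-12d^2}$ and $M=2^{O(d)}$. By (∗), $P^\mu$ is the unique optimum.

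All the samples have the same size $n$, and $N\le n\le2NK=2^{O(d)}$. There are $2^{d^2}=n^{\Omega(\log n)}$ targets, which proves claims 1 and 2. By (7), the optimal values of $R$ differ by $O^*(\zeta)=n^{-\Omega(\log n)}$. The same holds for $ND=1-R/(1-R)$, since in that case $R\le1/2$. This proves claim 3. □

### 4.4. Discussion

As $k\le G\le n$, Theorem 1 gives an upper bound of $n^{O(\log n)}$. Theorem 3 is therefore tight up to the constant in the exponent. Claims 2 and 3 exclude two natural remedies. It does not help to collect the bin sizes and class totals in advance. Nor does it help to estimate the optimal value to inverse-polynomial accuracy before the scan.

Two restrictions on the search are essential. The first is that it commits to a list of partitions before seeing the rest of the data. When the whole sample is available, $C_\theta$ can be minimized by dynamic programming for any given $\theta$. The method of Megiddo (1979) for rational objectives then maximizes (1) with polynomially many operations on the interval scores.

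The second restriction is exactness. To lose at most $\delta$ in the value of $R$, it suffices to retain a minimizer of $C_\theta$ for each multiple $\theta$ of $\delta$ in $[0,1]$. Take the largest such $\theta$ that does not exceed the optimal value. The optimum has $\mathrm{num}-\theta\,\mathrm{den}\ge0$, and replacing its prefix by the retained partition does not decrease this quantity.

## 5. Conclusions and further work

Gain Ratio and Normalized Distance behave like the cumulative functions under static elimination of cut points, but not under dynamic elimination of prefix partitions. A cumulative function needs one $k$-partition per prefix. These two need $\Theta(G^{\lceil\log_2k\rceil})$ in the worst case for fixed $k$, and $n^{\Theta(\log n)}$ when the arity may grow. No pruning test can therefore give them an exact left-to-right search with polynomially long candidate lists, even for two classes.

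Our samples contain many tied attribute values, and we have not shown that Theorem 3 holds when all values are distinct. We have also not determined the best constant in its exponent. Finally, the constructions are delicate, and it remains to be seen how large the families of Theorem 1 are on benchmark data.
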